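# On the Inherent Size of Traitor Tracing Schemes Built from Random Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Traitor tracing lets a broadcaster identify a subscriber whose key went into a pirate decoder. With generic encryption, the best known schemes for $n$ users have key length $k$ and ciphertext length $c$ with $kc^2\approx n^2$. Tang and Zhang (2017) proved $kc^2=\tilde\Omega(n)$ in the random oracle model, assuming that key generation does not call the oracle. We close this quadratic gap by proving $kc^2\ge n^{2-o(1)}$ in their model. Our pirate trains a differentially private generator of synthetic keys. Its accuracy rests on a new concentration inequality for adaptive decision trees. We also show that, under the same security notion, the assumption on key generation is necessary: without it, keys and ciphertexts can have length polylogarithmic in $n$.

## 1 Introduction

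Pay television and similar services encrypt their content and give each subscriber a personal key. A coalition of subscribers can combine their keys into a pirate decoder. A traitor tracing scheme (Chor et al., 1994) ensures that any working decoder exposes a member of the coalition. Its main costs are the key length $k$ and the ciphertext length $c$.

Existing schemes fall into two groups. The first uses structured assumptions such as learning with errors, and achieves lengths polylogarithmic in the number of users $n$ (Goyal et al., 2018). The second uses only generic encryption. Ignoring the security parameter, encrypting separately to each user gives $(k,c)=(1,n)$, and fingerprinting codes give $(n^2,1)$ (Tardos, 2008; Boneh and Naor, 2008). Zhandry (2020) interpolates between these, obtaining $(n^{2-2a},n^a)$ for every $a\in[0,1]$. All of these points lie on the curve $kc^2=n^2$.

Is this curve inherent? Tang and Zhang (2017) studied the question in the random oracle model, the standard proxy for black-box use of symmetric cryptography. They proved $kc^2=\tilde\Omega(n)$ when the keys are generated without the oracle. To our knowledge, this is the best previous bound. It leaves open both the true trade-off and the role of the restriction on the keys.

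In this paper, we answer both questions. We take a loose cue from the work of Wei et al. (2024), who compare a discrete diffusion model, one generation step at a time, with the model trained without one record. They find that the cost of a step depends on the crowd around that record. It decays quadratically with the number of similar records, and is large for isolated records, which they suggest discarding.

A similar distinction arises for keys. A *crowd* is a set of users who may all read the same oracle address. The pirate trains a generator that learns the addresses shared by crowds of roughly $n/c$ users, and treats the rest of the oracle as uniform noise. The analysis then has two parts:

- **Privacy.** One training step learns about roughly $c$ crowds, but charges each key only once.
- **Accuracy.** We replace the noise by the true oracle one address at a time, and charge each step only to the users likely to read that address. This shows that a $c$-bit ciphertext cannot steer many small crowds at once.

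### 1.1 More Related Work

Our tools come from two lines of research. **(a) Private query release.** Dwork et al. (2009) showed that a private summary of the keys yields an untraceable decoder, and Tang and Zhang (2017) carried this over to oracles. Our training loop is private multiplicative weights (Hardt and Rothblum, 2010), driven by the exponential mechanism (McSherry and Talwar, 2007) as in Hardt et al. (2012). The new ingredient is a family of tests that counts the users covered by many crowds. **(b) Random oracles and decision trees.** Querying all likely addresses is the technique of Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009). For functions of fixed sets of variables with small overlaps, concentration follows from Finner (1992) and Gavinsky et al. (2015). Beck et al. (2012) and Tang and Zhang (2017) treat adaptive trees under bounds on the expected number of readers of each variable. We use a different hypothesis, which a pirate can enforce, and recover nearly the nonadaptive exponent.

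On the constructive side, Kowalczyk et al. (2018) obtained succinct weak tracing from one-way functions. Our Theorem 4 is a variant of their approach that calls the oracle only to mask table entries. It also borrows from Sahai and Seyalioglu (2010), Gorbunov et al. (2012), and Ishai and Kushilevitz (2000), and uses the two-ciphertext argument of Kowalczyk et al. (2016) and Goyal et al. (2018). We include it to delimit the lower bound, which is our main contribution.

## 2 Preliminaries

Let $H:\mathcal X\to\mathcal Y$ be a uniformly random function between finite sets. We call the elements of $\mathcal X$ *addresses*. Algorithms are charged for oracle calls only. A deterministic algorithm with at most $T$ calls is a *tree of depth $T$*, and we assume it never repeats a call. Throughout, $n\ge2$ and $k,c,T,g\ge1$ are integers. In each statement, $C$ is a sufficiently large absolute constant.

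**Differential Privacy.**

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal V)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal V')\in E]+\delta$ for all events $E$ and all datasets $\mathcal V,\mathcal V'$ that differ by adding or removing one record.

**Traitor Tracing.** A scheme has four oracle algorithms. $\mathsf{Gen}$ outputs a master key and user keys $v_1,\dots,v_n\in\{0,1\}^k$. $\mathsf{Enc}$ maps the master key and a bit to a ciphertext $z\in\{0,1\}^c$. $\mathsf{Dec}(v,z)$ is a tree of depth $T$ that outputs a bit. Everything it needs besides $z$ counts as part of $v$. $\mathsf{Trace}$ maps the master key and a decoder to a user or to $\bot$.

A *$Q$-pirate* maps a set of keys to a stateless decoder. The pirate and each run of the decoder make at most $Q$ calls. A decoder is *useful* if it decrypts a fresh encryption of a uniform bit with probability at least $0.9$.

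**Definition 2.** A scheme is *$Q$-secure* if:

1. With probability at least $0.99$, all users correctly decrypt an encryption of a uniform bit.
2. For every $Q$-pirate holding all keys, the probability that its decoder is useful and $\mathsf{Trace}$ outputs $\bot$ is at most $1/4$.
3. For every $i$ and every $Q$-pirate holding all keys but $v_i$, $\mathsf{Trace}$ outputs $i$ with probability at most $1/(10n)$.

The pirate receives only keys. A lower bound for this notion therefore also holds when the pirate may request ciphertexts.

**Other Notations.** Let $\sigma_f(x)$ be the probability that the tree $f$ calls $x$, so that $\sum_x\sigma_f(x)\le T$. For a partial assignment $\rho$ of the oracle, $\sigma_f(x\mid\rho)$ and $\mathbb E[f\mid\rho]$ refer to a uniform extension of $\rho$. Set
$$\xi=(2nT)^{-g(g+5)},$$
and call $x$ *heavy* for $f$ if $\sigma_f(x)\ge\xi$.

## 3 Main Results

### 3.1 Inherent Size of Tracing Schemes

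We work under the assumption of Tang and Zhang (2017).

**Assumption 1 (Oracle-independent keys).** The tuple $(v_1,\dots,v_n)$ is independent of $H$.

Encryption and tracing may use the oracle without limit, and $\mathsf{Trace}$ may read the decoder's code.

**Theorem 1 (Lower Bound).** *Under Assumption 1, for every $g\ge1$, every $(nT)^{Cg^2}$-secure scheme satisfies*
$$k\,c^2\ \ge\ \frac{n^2}{C\,g^6\,(nT)^{2/g}\,\ln^3(nT)}.$$

**Discussion on Theorem 1.** Suppose $T=\mathrm{poly}(n)$. Security against polynomially many calls lets $g$ be any constant, so $kc^2\ge n^{2-o(1)}$. In particular, $\max\{k,c\}\ge n^{2/3-o(1)}$, where the previous exponent was $1/3$. Security against quasi-polynomially many calls allows $g=\lceil\ln(nT)\rceil$ and gives $kc^2=\Omega(n^2/\ln^9(nT))$.

Theorem 1 follows from a result on private query release.

**Theorem 2 (Private Release of Oracle Queries).** *Let $f_{v,z}$, for $v\in\{0,1\}^k$ and $z\in\{0,1\}^c$, be trees of depth $T$ with values in $[0,1]$. Let $0<\epsilon\le1$ and $0<\beta,\gamma,\delta\le1/8$, and suppose*
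$$n\ \ge\ C g^3(nT)^{1/g}\ln(nT)\cdot\frac{\sqrt{k\ln(1/\delta)}\,\big(c+\ln(1/\beta)\big)}{\epsilon\gamma^4}.\tag{1}$$
*Then Algorithm 2 is $(\epsilon,\delta)$-DP and makes no oracle calls. Given its output, Algorithm 1 answers each $z$ with at most $(nT)^{Cg^2}$ calls. For every fixed dataset $v_1,\dots,v_n$, with probability at least $1-\beta$ over $H$ and the coins, the answers to all $z$ are within $8\gamma$ of $\frac1n\sum_if_{v_i,z}(H)$.*

Accuracy on all $2^c$ queries requires a tail bound of order $2^{-c}$.

**Theorem 3 (Concentration for Small Crowds).** *Let $f_1,\dots,f_n$ be trees of depth $T$ with values in $[0,1]$, and let $1\le r\le n$ be an integer. Suppose that every address is heavy for at most $n/\big(r(4nT)^{1/g}\big)$ of the trees. Then for $0<\gamma\le1$,*
$$\Pr\Big[\Big|\frac1n\sum_i(f_i-\mathbb Ef_i)\Big|\ge\gamma\Big]\le30\exp\Big(-\frac{\gamma^2r}{8g}\Big).$$

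**Tightness.** The trade-off $(n^{2-2a},n^a)$ of Zhandry (2020) can be instantiated with secret-key encryption under uniformly random keys, which satisfies Assumption 1. Theorem 1 is thus tight along the whole curve, up to $n^{o(1)}$ and factors polynomial in the security parameter. The dependence $\sqrt k\,c$ in Theorem 2 matches the lower bound of Bun et al. (2014) for oracle-free queries.

### 3.2 Impact of Oracle Calls in Key Generation

**Theorem 4 (Necessity of Assumption 1).** *Let $\lambda$ be large enough, let $n\le2^{\lambda/8}$, and let $H$ have $C\lambda$-bit inputs and $\lambda$-bit outputs. There is a $2^{\lambda/2}$-secure scheme, in which $\mathsf{Gen}$ calls $H$, with*
$$k=O(\lambda^3\log^3n),\qquad c=O(\lambda^3\log n).$$
*All its algorithms run in time $\mathrm{poly}(n,\lambda)$, and $\mathsf{Trace}$ uses the decoder as a black box.*

Hence, without Assumption 1, Definition 2 admits no lower bound polynomial in $n$.

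### 3.3 Crowds in Simple Examples

Split the trees into $s$ equal groups, and let each group output one oracle bit of its own. All trees agree with probability $2^{1-s}$, so the exponent in Theorem 3 is optimal up to a factor $O(g(nT)^{1/g})$.

It is not enough to bound the *expected* number of readers of each address. Let tree $i$ iterate a random map on $[n]$ from $i$ for a large multiple of $\sqrt n$ steps. If it closes a cycle, it outputs a random bit stored at the least element of that cycle. Each address has $O(\sqrt n)$ readers in expectation. Yet with constant probability, a constant fraction of the trees output the same oracle bit. Theorem 3 excludes this example because every address is heavy for every tree.

### 3.4 The Algorithms

Set
$$r=\Big\lceil\frac{8g}{\gamma^2}\ln\frac{120\cdot2^c}{\beta}\Big\rceil,\quad s=\big\lceil r(4nT)^{1/g}\big\rceil,\quad\zeta=\frac{\gamma\xi}{2s},\quad N=\Big\lceil\frac k{\gamma^2}\Big\rceil,\quad\eta=\frac{\epsilon}{2\sqrt{N\ln(1/\delta)}}.$$
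These parameters are public and stay fixed when a record is removed. A *generator* is a distribution $w$ on $\{0,1\}^k$. Write $w(\phi)=\mathbb E_{v\sim w}\phi(v)$. For fixed $w$ and $z$, write $\sigma_v=\sigma_{f_{v,z}}$ and $\bar\sigma=\mathbb E_{v\sim w}\sigma_v$.

**Algorithm 1: Answering $z$ from $w$.**

1. Start with $\rho$ empty.
2. While some unassigned $x$ has $\bar\sigma(x\mid\rho)\ge\zeta$, call the first such $x$ and add the answer to $\rho$. Abort if the loop has not ended after $n\lceil2T/\zeta\rceil$ calls.
3. Output $\mathbb E_{v\sim w}\mathbb E[f_{v,z}\mid\rho]$.

**Tests.** Consider a run that ends at $\rho$ without aborting. Each unassigned address has $\bar\sigma(\cdot\mid\rho)$-mass below $\zeta$, and their total mass is at most $T$. Pack them greedily into at most $T/\zeta+1$ *bins*, each of mass at most $2\zeta$. The tests of the run are the following functions of $v$:

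- the two *mean tests*, $\mathbb E[f_{v,z}\mid\rho]$ and $1-\mathbb E[f_{v,z}\mid\rho]$;
- for each union $U$ of at most $s$ bins, the *crowd test*
$$\phi_U(v)=\mathbf 1\big[\sigma_v(x\mid\rho)\ge\xi\text{ for some }x\in U\big].$$

An aborted run has only the test $0$. Every run has at most $J=(T/\zeta+2)^s+2$ tests. Let $\pi_w$ be the law of a uniformly chosen test of a run on a uniform $z$ and a freshly *simulated* uniform oracle.

**Algorithm 2: Training the Generator.** Start with $w$ uniform and repeat the following at most $N$ times. Then output $w$.

1. Define the scores $u_\phi(v)=\phi(v)-w(\phi)$ and $u_{\rm stop}(v)=2\gamma$. Give the symbol "stop" the base weight $\pi_w(\text{stop})=1$.
2. Draw an outcome $o$ with probability proportional to $\pi_w(o)\exp\big(\eta\sum_iu_o(v_i)\big)$.
3. If $o$ is "stop", leave the loop. If $o$ is a test $\phi$, multiply $w$ by $e^{\gamma\phi}$ and renormalize.

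## 4 Conclusion

For oracle-independent keys, the curve $kc^2=n^2$ reached by known schemes is optimal up to lower-order factors. The addresses held by large crowds can be learned privately, and those held by small crowds cannot be coordinated by a short ciphertext.

## 5 Limitations and Future Work

- We do not settle the case in which the keys depend on the oracle *and* the pirate sees many ciphertexts. Theorem 1 does not cover such keys, and the scheme of Theorem 4 does not resist such pirates.
- As is usual in oracle lower bounds, our pirate is efficient in oracle calls but not in time. We also do not know whether polynomially many calls suffice for a polylogarithmic loss.

# Appendix

## A Proofs of Theorems 1 and 2

### A.1 Notations

Let $\hat P$ be the empirical law of the dataset, and let $\mathrm{gap}(\phi)=\hat P(\phi)-w(\phi)$.

For large $C$, condition (1) gives $r\le s\le n$, $1/\gamma\le n$ and $N\le n^2$. Hence $n\lceil2T/\zeta\rceil=(nT)^{O(g^2)}$, which is the claimed number of calls, and $\ln J=O(sg^2\ln(nT))$. Since $\eta\gamma=\Omega\big(\epsilon\gamma^2/\sqrt{k\ln(1/\delta)}\big)$, condition (1) also gives
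$$2^{c-n}\le\frac\beta4,\qquad\eta\gamma n\ge\ln\frac{32N2^cJ}{\beta^2}.\tag{2}$$

### A.2 Proof Sketch

Each round has leave-one-out divergence $O(\eta^2)$, which gives privacy. Training stops once almost every test has a small gap. Crowd tests are rarely satisfied under $w$, so few real users belong to a large crowd at an unassigned address. We discard those users and apply Theorem 3 to the others.

### A.3 Main Proof

**Step 1: Accumulating the Leave-one-out Loss.** Fix the earlier outcomes. They determine $w$, $\pi_w$ and the scores. Let $P$ and $P'$ be the laws of the next outcome with and without a record $v$. Then
$$\ln\frac{P(o)}{P'(o)}=\eta u_o(v)+\ln\mathbb E_{o'\sim P}\,e^{-\eta u_{o'}(v)}.$$
As $|u_o(v)|\le1$, this lies in an interval of length $2\eta$. By Hoeffding's lemma, its mean under $P$ is at most $\eta^2/2$. By the Azuma–Hoeffding inequality, its sum over the rounds is at most
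$$N\eta^2/2+\eta\sqrt{2N\ln(1/\delta)}\le\epsilon$$
except with probability $\delta$. The same argument applies with $P$ and $P'$ exchanged. So Algorithm 2 is $(\epsilon,\delta)$-DP.

**Step 2: Showing That Training Passes the Tests.** Put $p=\beta/(4\cdot2^cJ)$. The stop symbol has weight $e^{2\eta\gamma n}$, so in any round:

- a test with gap below $\gamma$ is drawn with probability at most $e^{-\eta\gamma n}$;
- if $\pi_w[\mathrm{gap}>3\gamma]>p$, then "stop" is drawn with probability at most $e^{-\eta\gamma n}/p$.

By (2), except with probability $\beta/4$, neither event occurs in any round. In that case Hoeffding's lemma shows that each update lowers $D_{\rm KL}(\hat P\|w)$ by
$$\gamma\hat P(\phi)-\ln w(e^{\gamma\phi})\ge\gamma\,\mathrm{gap}(\phi)-\gamma^2/8\ge7\gamma^2/8.$$
The divergence starts at no more than $k\ln2<7k/8$, so $N$ updates are impossible. Training therefore draws "stop", and the final $w$ has $\pi_w[\mathrm{gap}>3\gamma]\le p$.

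Fix such a $w$. The real oracle is independent of $w$ and has the same law as the simulated one. Thus, except with probability $2^cJp=\beta/4$, all tests of all $2^c$ real runs have gap at most $3\gamma$.

**Step 3: Bounding the Abort Probability.** Run the loop of Algorithm 1 from any $\rho$, without the cap, and draw $v\sim w$ independently. Given the past, each new call is also made by $f_{v,z}$ with probability at least $\zeta$. That tree makes at most $T$ calls, so the loop makes at most $T/\zeta$ calls in expectation.

By Markov's inequality, each block of $\lceil2T/\zeta\rceil$ calls ends the loop with conditional probability at least $1/2$. Hence the probability that some $z$ aborts is at most $2^{c-n}\le\beta/4$.

**Step 4: Discarding the Large Crowds.** Fix $z$ and a final assignment $\rho$, reached without aborting, whose tests all have gap at most $3\gamma$. Given that the run ends at $\rho$, the oracle is a uniform extension of $\rho$.

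While some unassigned $x$ has $\sigma_{v_i}(x\mid\rho)\ge\xi$ for more than $n/s$ remaining indices $i$, discard those indices. This happens fewer than $s$ times. Let $U$ be the union of the bins containing the addresses used. Every discarded index has $\phi_U(v_i)=1$, and by Markov's inequality
$$w(\phi_U)\le\sum_{x\in U}\frac{\bar\sigma(x\mid\rho)}{\xi}\le\frac{2s\zeta}{\xi}=\gamma.$$
So at most $4\gamma n$ indices are discarded.

Replace their trees by the constant $0$, and substitute $\rho$ into the other trees. Every address is now heavy for at most $n/s$ trees, so Theorem 3 applies. Except with probability $30e^{-\gamma^2r/(8g)}\le\beta2^{-c}/4$,
$$\Big|\frac1n\sum_i\big(f_{v_i,z}(H)-\mathbb E[f_{v_i,z}\mid\rho]\big)\Big|\le\gamma+4\gamma.$$
By the mean tests, the output of Algorithm 1 is within $3\gamma$ of $\frac1n\sum_i\mathbb E[f_{v_i,z}\mid\rho]$. Its error is therefore at most $8\gamma$. After a union bound over $z$, the four failure probabilities sum to at most $\beta$. This proves Theorem 2. $\square$

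**Step 5: Framing an Innocent User.** Take $f_{v,z}=\mathsf{Dec}(v,z)$, $\epsilon=1$, $\delta=1/(10n)$ and $\beta=\gamma=1/20$. If the inequality of Theorem 1 fails for a large enough constant, then (1) holds.

The pirate runs Algorithm 2 on its keys. Its decoder runs Algorithm 1 and rounds the answer to a bit, returning $0$ on abort. By Assumption 1, we may condition on the keys and apply Theorem 2. Since $8\gamma<1/2$, with probability at least $0.95$ the decoder agrees with the users on every ciphertext on which they are unanimous.

By condition 1 of Definition 2 and Markov's inequality, with probability at least $0.9$ over $H$ and $\mathsf{Gen}$, all users are correct on a fresh ciphertext with probability at least $0.9$. So the decoder is useful with probability at least $0.85$. By condition 2, some user $i$ is accused with probability at least $0.6/n$.

Now run the same pirate without $v_i$. Privacy holds for each fixed oracle and each fixed output of $\mathsf{Gen}$. Together with condition 3, it gives
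$$\frac{0.6}{n}\le\frac{e}{10n}+\frac1{10n},$$
which is false. This proves Theorem 1. $\square$

## B Proof of Theorem 3

### B.1 Proof Sketch

In a random sample of $r$ trees, an address that is actually called is rarely heavy for more than $g$ of them. We reveal the oracle one address at a time and keep a separate posterior for each sampled tree. If each step updates at most $g$ posteriors, Hölder's inequality controls their product. Adaptivity can make more than $g$ trees interested in one address, or lead a tree to an address that it ignored. We include both events in the same supermartingale.

### B.2 Main Proof

**Lemma B.1.** *Let $f_1,\dots,f_r$, with $r\le n$, be trees of depth $T$ with values in $[0,1]$. Call an address crowded if it is heavy for more than $g$ of them. Let $\mathcal E$ be the event that no tree calls a crowded address. For $|\theta|\le1$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\frac\theta g\sum_i(f_i-\mathbb Ef_i)\Big)\Big]\le\exp\Big(2+\frac{\theta^2r}{8g}\Big).$$

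*Proof.* Put $\tau=1/(er^2T)$, $\sigma_i=\sigma_{f_i}$ and $F_i=e^{\theta(f_i-\mathbb Ef_i)}$. Note that $F_i\le e$.

**Step 1: Defining the Process.** Run $f_1,\dots,f_r$ in turn on $H$. This exposes at most $rT$ distinct addresses. Each is determined by the past, and its value is uniform given the past.

Each index $i$ starts *active*, with an empty assignment $\rho_i$. Just before an address $x$ is exposed, an active index *claims* $x$ if $\sigma_i(x\mid\rho_i)\ge\tau$, and *declines* it otherwise. While there are more than $g$ claimants, retire the first $g+1$ of them and record the pair $(S,x)$, where $S$ is the retired set. The remaining claimants add $(x,H(x))$ to their assignments. Retired indices are never updated again. This bookkeeping does not affect the runs of the trees.

**Step 2: Building Per-instance Supermartingales.** Let $D_i$ be the set of addresses that $i$ has declined so far, and define
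$$Y_i=\mathbb E[F_i\mid\rho_i]+e\Big(\sum_{x\in D_i}\sigma_i(x\mid\rho_i)+\tau\,(rT-|D_i|)\Big)\ \ge0.$$
When $i$ declines, $Y_i$ decreases deterministically and $\rho_i$ is unchanged. When $i$ adds a value to $\rho_i$, that value is uniform given the past. So $Y_i$ and every $\sigma_i(y\mid\rho_i)$ keep their conditional means. By Hoeffding's lemma, initially
$$Y_i\le e^{\theta^2/8}+1/r\le e^{\theta^2/8+1/r}.\tag{3}$$

If $i$ is active at the end, then $Y_i\ge F_i(H)$. This is clear if $\rho_i$ contains every call of $f_i$. Otherwise, let $x$ be the first call of $f_i$ outside $\rho_i$. It was exposed, so $i$ declined it. All earlier calls are in $\rho_i$, so $\sigma_i(x\mid\rho_i)=1$ and $Y_i\ge e$.

**Step 3: Summing over Retirement Patterns.** A *pattern* $\Pi$ is a set of pairs $(S,y)$ in which the sets $S$ are disjoint and have size $g+1$, and each $y$ is not crowded. Let $A(\Pi)$ be the set of indices in none of these sets. Define
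$$W_\Pi=\prod_{(S,y)\in\Pi}\ \prod_{i\in S}\Big(\frac{e\,\sigma_i(y\mid\rho_i)}{\tau}\Big)^{1/g}\ \prod_{i\in A(\Pi)}Y_i^{1/g}.$$
There is one factor per index. At each step, at most $g$ factors change randomly, their indices are determined by the past, and the other factors do not increase. For nonnegative $X_1,\dots,X_j$ with $j\le g$, Hölder's inequality gives $\mathbb E\prod X_l^{1/g}\le\prod(\mathbb EX_l)^{1/g}$. So $W_\Pi$ is a supermartingale for every fixed $\Pi$.

On $\mathcal E$, the recorded pairs form a pattern. An index retired at $y$ has $e\,\sigma_i(y\mid\rho_i)/\tau\ge e\ge F_i$. With Step 2, this gives
$$\mathbf 1_{\mathcal E}\prod_iF_i^{1/g}\le\sum_\Pi W_\Pi^{\rm final}.$$
Put $a(S,y)=\prod_{i\in S}(e\,\sigma_i(y)/\tau)^{1/g}$. By (3), the expectation of the right side is at most
$$e^{1+\theta^2r/(8g)}\prod_{S,y}\big(1+a(S,y)\big)\le\exp\Big(1+\frac{\theta^2r}{8g}+\sum_{S,y}a(S,y)\Big),$$
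where $S$ ranges over sets of size $g+1$ and $y$ over addresses that are not crowded.

For each such pair, some $j\in S$ has $\sigma_j(y)<\xi$. By the AM–GM inequality,
$$\sum_y\prod_{i\in S}\sigma_i(y)^{1/g}\le\xi^{1/g}\sum_{j\in S}\sum_y\frac1g\sum_{i\in S\setminus\{j\}}\sigma_i(y)\le(g+1)\,T\xi^{1/g}.$$
Therefore
$$\sum_{S,y}a(S,y)\le r^{g+1}(e/\tau)^2\,T\xi^{1/g}=\frac{e^4r^{g+5}T^3}{(2nT)^{g+5}}\le1.\qquad\square$$

*Proof of Theorem 3.* The bound is trivial if $\gamma^2r<16$, so assume otherwise. Draw $r$ of the $n$ trees independently and uniformly. Fix an oracle for which the deviation in the theorem is at least $\gamma$.

By Chebyshev's inequality, the sample average of $f_i-\mathbb Ef_i$ has absolute value at least $\gamma/2$, except with probability $4/(\gamma^2r)\le1/4$.

On this oracle, the $n$ trees call at most $nT$ addresses. Each is crowded for the sample with probability at most
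$$r^{g+1}\big(r(4nT)^{1/g}\big)^{-(g+1)}\le\frac1{4nT}.$$
So $\mathcal E$ holds for the sample, except with probability $1/4$.

Both events thus hold with probability at least $1/2$. Now average over the oracle, fix the sample, and apply Markov's inequality to Lemma B.1 with $\theta=\pm\gamma$. The probability in the theorem is at most
$$2\cdot2\exp\Big(2+\frac{\gamma^2r}{8g}-\frac{\gamma^2r}{2g}\Big)\le30\exp\Big(-\frac{\gamma^2r}{8g}\Big).\qquad\square$$

## C Proof of Theorem 4

We build ciphertexts with a hidden index $j\in\{0,\dots,n\}$, which user $u$ decrypts to $\mathbf 1[u\le j]$. The bit $0$ is encrypted with index $0$, and the bit $1$ with index $n$. Let $\mathbb F=\mathbb F_{2^\lambda}$ and $d=\lceil\log_2(n+1)\rceil$. All matrices are $d\times d$ over $\mathbb F$. A uniform matrix is singular with probability at most $2^{1-\lambda}$.

**Step 1: Encoding a Comparison as a Rank.** Give the dyadic intervals of $[2^d]$ distinct nonzero labels in $\mathbb F$. For $0\le l<d$, let $\ell_l(u)$ be the label of the interval of length $2^l$ containing $u$. The binary expansion of $j$ splits $[j]$ into dyadic intervals of distinct lengths. Let $\ell^*_l(j)$ be the label of the one of length $2^l$, or $0$ if there is none. Then $\mathrm{diag}(\ell(u)-\ell^*(j))$ has rank $d-\mathbf 1[u\le j]$.

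$\mathsf{Gen}$ draws uniform $h,h'\in\mathbb F^d$ and, for each user, uniform matrices $A_u,A'_u,B_u,B'_u$. A *header* of index $j$ is a pair $(t,y)$, with $t\in\mathbb F$ uniform and $y=\ell^*(j)+th+h'$. Define
$$G_u(t,y)=(tA_u+A'_u)\ \mathrm{diag}\big(\ell(u)-y+th+h'\big)\ (tB_u+B'_u).$$
This is a linear combination, with matrix coefficients, of the $3d+4$ monomials $1,t,t^2,t^3$ and $y_l,ty_l,t^2y_l$. Expanding their values in a basis over $\mathbb F_2$ gives
$$G_u(t,y)=\sum_{m=1}^M\omega_mS_{u,m},\qquad M=(3d+4)\lambda.$$
Here $\omega\in\{0,1\}^M$ is a public function of the header, and the matrices $S_{u,m}$ do not depend on the header.

**Step 2: Defining the Scheme.** Fix a set $E$ of $2\lambda$ nonzero field elements. $\mathsf{Gen}$ further draws:

- uniform matrix polynomials $S_{u,m}(X)$ of degree below $\lambda$, subject to $S_{u,m}(0)=S_{u,m}$;
- for $a\in E$, uniform matrices $R_{u,a,m}$, subject to $\sum_mR_{u,a,m}=0$;
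- for $a\in E$, $m\in[M]$ and $b\in\{0,1\}$, a uniform seed $K_{a,m,b}\in\{0,1\}^\lambda$.

*Cell* $(a,m,b)$ of user $u$ is the matrix $bS_{u,m}(a)+R_{u,a,m}$. The key of $u$ consists of $u$ and all these cells, with the $q$-th entry of each cell masked by $H(K_{a,m,b},a,m,b,u,q)$. The master key consists of $h$, $h'$ and the seeds.

A ciphertext consists of a header, a uniform $\lambda$-subset $I\subset E$, and the seeds $K_{a,m,\omega_m}$ for $a\in I$ and $m\in[M]$. The lengths are as claimed.

User $u$ unmasks the corresponding cells and sums them over $m$. This gives the values on $I$ of $\Gamma_u(X)=\sum_m\omega_mS_{u,m}(X)$. The user interpolates $\Gamma_u(0)=G_u(t,y)$ and outputs $1$ if and only if it is singular. All users are correct except with probability $O(n2^{-\lambda})$.

**Step 3: Hiding the Indices of Two Ciphertexts.** Consider an algorithm with at most $3Q$ calls that receives all keys but that of user $i$, together with two independent ciphertexts of indices $j,j'\in\{i-1,i\}$. We claim that its acceptance probability depends on $(j,j')$ by at most $\kappa=O((Q+n)2^{-\lambda})$.

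Except with probability $O(2^{-\lambda})$, we have $t\ne t'$ and $I\ne I'$. Condition on such $t,t',I,I'$. Then $(y,y')$ is uniform, whatever the indices are.

Replace each masked cell whose seed is in neither ciphertext by an independent uniform string. The two experiments can be coupled until the algorithm calls an address that names such a cell and contains its seed. In the modified experiment those seeds are independent of the view, so this has probability at most $3Q2^{-\lambda}$.

It remains to simulate the opened cells. Extend $I\cap I'$ to a set $I_0\subset E$ of size $\lambda-1$. The shares $S_{u,m}(a)$ for $a\in I_0$ are uniform and independent of the secrets $S_{u,m}$. With fresh matrices $R_{u,a,m}$, they yield all opened cells with $a\in I_0$.

For $a\notin I_0$, at most one ciphertext opens cells. These cells are uniform subject to their sum, which is $\Gamma_u(a)$ or its counterpart $\Gamma'_u(a)$ for the second ciphertext. Both polynomials are determined by the shares on $I_0$ and their values at $0$. So the whole view can be simulated from the headers, the sets $I,I'$, and the matrices $G_u(t,y)$ and $G_u(t',y')$ for $u\ne i$.

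Since $t\ne t'$, the outer factors of these matrices are independent and uniform. Up to total variation $O(n2^{-\lambda})$, the matrices are therefore independent and uniform among those of ranks $d-\mathbf 1[u\le j]$ and $d-\mathbf 1[u\le j']$. For $u\ne i$, these ranks do not depend on $j,j'\in\{i-1,i\}$. This proves the claim.

**Step 4: Tracing.** Given the master key, the oracle and the decoder, let $p_j$ be the probability that the decoder outputs $1$ on a ciphertext of index $j$. Using $O(n^2\lambda)$ samples per index, $\mathsf{Trace}$ estimates all $p_j$ within $0.1/n$, except with probability $2^{-\lambda}$. It outputs the first $i$ whose estimated difference $p_i-p_{i-1}$ is at least $0.5/n$, or $\bot$ if there is none.

A useful decoder has $p_n-p_0\ge0.8$, so someone is accused whenever the estimates are accurate. This gives condition 2 of Definition 2.

Now suppose that the pirate lacks the key of user $i$. The quantity $\mathbb E[p_jp_{j'}]$ is the probability that its decoder outputs $1$ on both of two independent ciphertexts. Expanding the square and applying Step 3 gives $\mathbb E(p_i-p_{i-1})^2\le2\kappa$. With accurate estimates, accusing $i$ requires $p_i-p_{i-1}\ge0.3/n$. By Markov's inequality, for $Q=2^{\lambda/2}$ user $i$ is accused with probability
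$$O(n^2\kappa)+2^{-\lambda}=O(2^{-\lambda/4})\le\frac1{10n}.$$
This gives condition 3. $\square$
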